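# Spurious Roots of the RAS-Preconditioned Optimality System in Elliptic Optimal Control with $L^1$-Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that nonlinear restricted additive Schwarz preconditioning can add false solutions to the optimality system of an $L^2/L^1$-regularized elliptic control problem. The setting is the five-point discretization on a square, and our examples use $2\times2$ subdomains with overlap $\delta$. First, for linear state equations, we exclude such spurious roots if there is no cross point, if there is no $L^1$-term, or if the $L^2$-weight $\nu$ exceeds a multiple of $\delta^4$. Second, for small $\delta$ and every $\nu<\delta^4$, we construct a strictly convex problem with a spurious root whose control is zero, although the optimal control is not. The diffusion coefficient is layered, with a large contrast that depends neither on the mesh nor on $\delta$. Except for finitely many $\nu$, and for all small smoothing parameters, the preconditioned Newton method (RASPEN) started at zero converges quadratically to a spurious root. Third, we obtain spurious roots for the Laplacian with a class of nonlinearities, for all but finitely many $\nu$ and large $L^1$-weights.

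## 1 Introduction

In this paper, we examine whether nonlinear domain-decomposition preconditioning preserves the stationary points of the optimal control problem

$$
\begin{aligned}
&\text{minimize }\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1}\\
&\text{s.t. }\ Ay+\varphi(y)=f+u .
\end{aligned}\tag{1}
$$

Here $A$ is a symmetric elliptic operator with homogeneous Dirichlet conditions, $\varphi$ is nondecreasing, and $\nu,\mu>0$. The $L^1$-term makes optimal controls sparse, see [1, 2].

Ciaramella, Kartmann and Müller [3] treat (1) through the system

$$
F_\varepsilon(y,p):=\begin{bmatrix}Ay+\varphi(y)-f+\nu^{-1}S_\varepsilon(p)\\ Ap+\varphi'(y)p-y+y_d\end{bmatrix}=0,\qquad u=-\nu^{-1}S_\varepsilon(p),\tag{2}
$$

where

$$
S_\varepsilon(p)=p-\mu P_\varepsilon(p/\mu),\qquad P_\varepsilon(t)=\tfrac12\Big(\sqrt{(t+1)^2+\varepsilon}-\sqrt{(t-1)^2+\varepsilon}\Big).
$$

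For $\varepsilon=0$ this is the optimality system, and for $\varepsilon>0$ it is a smoothed version. They solve (2) by RASPEN [4], a nonlinear form of the restricted additive Schwarz (RAS) method [5]. Given $x=(y,p)$, one solves (2) on overlapping subdomains with boundary values taken from $x$, and glues the results along a non-overlapping partition. Call the outcome $\mathcal T_\varepsilon(x)$. RASPEN is Newton's method for

$$
\mathcal F_\varepsilon(x):=\mathcal T_\varepsilon(x)-x=0.\tag{3}
$$

In [3, Section 4.2], equations (2) and (3) are stated to be equivalent, and the stopping test involves only $\mathcal F_\varepsilon$. We call a solution of (3) that does not solve (2) a *spurious root*. We prove the following for the five-point discretization.

* **Conditions for equivalence (Theorem 1).** For $\varphi=0$, there are no spurious roots without cross points or without the $L^1$-term. On $2\times2$ subdomains with overlap $\delta$, there are none if $\nu>4\delta^4/a_{\min}^2$, where $a_{\min}$ is the ellipticity constant.
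* **A strictly convex counterexample (Theorem 2).** The order $\delta^4$ cannot be improved. For $\varphi=0$, small $\delta$ and a layered coefficient of fixed contrast, spurious roots exist for every $\nu<\delta^4$ and suitable data. The global problem and all subdomain problems are uniquely solvable. Nevertheless, except for finitely many $\nu$, RASPEN with small $\varepsilon$ converges from $x^0=0$ to a spurious root.
* **A counterexample with the Laplacian (Theorem 3).** Suppose that $\varphi''$ vanishes somewhere but not everywhere. Then spurious roots exist for all but finitely many $\nu$, for large $\mu$, small $\varepsilon$ and suitable data. In this non-convex case, the subdomain problems are solved in a region where their solutions are unique.

Earlier work gives conditions under which Schwarz preconditioning is safe. For linear systems with an M-matrix, RAS is nonsingular and convergent [6]. For the unrestricted additive variant ASPIN, equivalence near a solution is shown in [7], see also [8]. For linear-quadratic control without the $L^1$-term, Gong, Kwok and Tan [9] prove convergence of the alternating Schwarz method by a maximum principle. The authors of [10] precondition problems of type (1) on strips and name cross points as a topic for further work.

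Cross points are known to complicate optimized Schwarz methods [11, 12], and RAS need not contract the energy norm of a positive definite matrix [13]. We are not aware of an earlier example in which RASPEN converges to a non-solution of a strictly convex elliptic control problem. Our passage from a sign-reversing vector to a second solution follows a classical idea from the theory of P-matrices and complementarity problems [14, 15]. The new ingredient is that the cross point creates such a vector.

Section 2 fixes the setting, and Section 3 contains the positive results. Section 4 establishes the sign reversal, from which Section 5 builds the counterexamples. Section 6 collects conclusions and open cases.

## 2 Notation, assumptions and auxiliary results

Let $N$ be even, $h=1/(N+1)$ and $L=(N+1)/2$. We label the interior nodes $(jh,kh)$ of the square $(-\frac12,\frac12)^2$ by half-integers:

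$$
\Omega=\{(j,k): j,k\in\mathbb Z+\tfrac12,\ |j|,|k|<L\}.
$$

Grid functions vanish outside $\Omega$, and the integrals in (1) are replaced by nodal sums.

**Assumption 1.**

1. The matrix $A$ is the five-point discretization of $-\partial_1(a_1\partial_1)-\partial_2(a_2\partial_2)+a_0$. The coefficients $a_1,a_2\ge a_{\min}>0$ are evaluated at edge midpoints, and $a_0\ge0$.
2. The function $\varphi\in C^2(\mathbb R)$ is nondecreasing and $\varphi''$ is locally Lipschitz.
3. The cells $\widetilde\Omega_1,\dots,\widetilde\Omega_I$ partition $\Omega$, and each lies in a connected subdomain $\Omega_i\subseteq\Omega$.

For $\omega\subseteq\Omega$, the principal submatrix $A_\omega$ is a symmetric positive definite M-matrix. The function $S_\varepsilon$ is nondecreasing and $1$-Lipschitz, and $S_0(p)=\operatorname{sgn}(p)(|p|-\mu)_+$.

The *$2\times2$ decomposition* with overlap $\delta=mh$, where $m\geq1$ and $N\ge2m+2$, is indexed by $\sigma\in\{+,-\}^2$. With $d=m+\frac12$, it is given by

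$$
\widetilde\Omega_\sigma=\{\sigma_1j>0,\ \sigma_2k>0\},\qquad \Omega_\sigma=\{\sigma_1j>-d,\ \sigma_2k>-d\}.
$$

A *convexity region* is a product $\mathcal U=\prod_{z\in\Omega}\mathcal U_z$ of open rectangles in $\mathbb R^2$ on which $1-\varphi''(y)p>0$. For $\varphi=0$ we always take $\mathcal U_z=\mathbb R^2$.

**Lemma 1 (Local problems).** *Let $\omega\subseteq\Omega$ and $\varepsilon\geq0$, and prescribe $(y,p)$ outside $\omega$. The equations (2) at the nodes of $\omega$ have at most one solution with values in $\mathcal U$. Their Jacobian is invertible wherever it exists in $\mathcal U$. For $\varphi=0$, a solution exists.*

*Proof.* Let $(\dot y,\dot p)$ be the difference of two solutions, and let $(y_t,p_t)$ be the segment joining them. Test the difference of the state equations with $\dot p$ and that of the adjoint equations with $\dot y$, and subtract. Since $A$ is symmetric and $S_\varepsilon$ is monotone,

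$$
\sum_\omega \dot y^2\int_0^1\big(1-\varphi''(y_t)p_t\big)\,dt\le0 .
$$

Hence $\dot y=0$, and then $(A_\omega+\varphi'(y))\dot p=0$ gives $\dot p=0$. The same test applies to the linearized equations. For $\varphi=0$, eliminating $y$ leaves an equation $A_\omega^2p+\nu^{-1}S_\varepsilon(p)=r$. Its left-hand side is the gradient of a strongly convex function, so it is solvable. ∎

Thus $\mathcal T_\varepsilon(x)$ is unambiguously defined whenever all subdomain problems have a solution in $\mathcal U$. For $\varphi=0$ it is defined for every $x$.

It is convenient to keep all subdomain solutions as unknowns. A *family* is a tuple $w=(w_i)$ of functions $w_i\colon\Omega_i\to\mathbb R$. Its *gluing* $\widetilde w$ equals $w_i$ on $\widetilde\Omega_i$. We always extend $w_i$ outside $\Omega_i$ by $\widetilde w$, and we define

$$
(\mathbf Aw)_i=(Aw_i)|_{\Omega_i}.
$$

A family is *consistent* if $w_i=\widetilde w$ for all $i$. Consistent families are identified with grid functions, and on them $\mathbf A$ acts as $A$.

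**Lemma 2 (The Green operator on families).** *The inverse $\mathbf G=\mathbf A^{-1}$ exists and is entrywise nonnegative. Its diagonal blocks are entrywise positive.*

*Proof.* The off-diagonal entries of $\mathbf A$ are nonpositive, and $\mathbf A$ maps the positive grid function $A^{-1}1$ to $1$. So $\mathbf A$ is a nonsingular M-matrix. It is entrywise at most $\operatorname{diag}(A_{\Omega_i})$, whence $\mathbf G\ge\operatorname{diag}(A_{\Omega_i}^{-1})$. These blocks are positive because the subdomains are connected. ∎

By definition, the roots of $\mathcal F_\varepsilon$ are the gluings $(\widetilde y,\widetilde p)$ of the families with values in $\mathcal U$ that solve

$$
\mathbf Ay+\varphi(y)=f-\nu^{-1}S_\varepsilon(p),\qquad \mathbf Ap+\varphi'(y)p=y-y_d.\tag{4}
$$

We call a root *regular* if, near it, $\mathcal F_\varepsilon$ has an invertible and Lipschitz continuous derivative.

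**Lemma 3 (Spurious roots and their persistence).**

1. *A solution of (4) in $\mathcal U$ yields a spurious root if and only if it is not consistent.*
2. *Let $(y,p)$ be such an inconsistent solution for $\varepsilon=0$. Suppose that no entry of $p$ equals $\pm\mu$ and that the Jacobian of (4) is invertible. Then, for small $\varepsilon\ge0$ and small perturbations of $f$ and $y_d$, there is a regular spurious root that depends continuously on these parameters. RASPEN converges to it at least quadratically from a fixed neighborhood of $(\widetilde y,\widetilde p)$.*

*Proof.* Point 1. A consistent solution satisfies (2) at every node. Conversely, if the gluing solves (2), then its restrictions solve the subdomain problems, and Lemma 1 gives consistency.

Point 2. The function $S_\varepsilon(p)$ is jointly smooth near $\varepsilon=0$ if $|p|\ne\mu$. The implicit function theorem continues $(y,p)$, and inconsistency is an open condition. By Lemma 1, the same theorem applies to each subdomain problem. So $\mathcal F_\varepsilon'$ exists near the root, depends continuously on the parameters, and is uniformly Lipschitz in $x$.

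If $\mathcal F_\varepsilon'\dot x=0$ at the root, then the linearized subdomain solutions form a kernel element of the Jacobian of (4) with gluing $\dot x$. Hence $\dot x=0$. The local convergence theorem for Newton's method completes the proof. ∎

## 3 Sufficient conditions for equivalence

Let $O$ be the set of nodes that lie in at least two subdomains.

**Theorem 1 (Absence of spurious roots).** *Let $\varphi=0$ and $\varepsilon\ge0$. Each of the following conditions excludes spurious roots for all $f$ and $y_d$.*

1. *There are no cross points, in the sense that for $i\neq i'$ no node of $O\setminus(\Omega_i\cap\Omega_{i'})$ is adjacent to $\Omega_i\cap\Omega_{i'}$.*
2. *The $L^1$-term is absent, that is, $S_\varepsilon(p)$ is replaced by $p$.*
3. *It holds that $\nu\,\lambda_{\min}(A_O)^2>1$. For the $2\times2$ decomposition, this is true if $\nu>4\delta^4/a_{\min}^2$.*

*Proof.* Let $(y,p)$ solve (4). We show that it is consistent.

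Point 1. The members $i$ and $i'$ solve (2) on $\Omega_i\cap\Omega_{i'}$ with the same boundary values. By Lemma 1 they agree there.

Point 3. For a family $w$, put $\operatorname{osc}w(z)=\max_{i,i'}|w_i(z)-w_{i'}(z)|$. This function vanishes outside $O$. At $z\in O$, the maximum is attained by two subdomains that contain $z$. Subtract their equations at $z$. Since the off-diagonal entries of $A$ are nonpositive, we get

$$
A_O\operatorname{osc}w\le\operatorname{osc}(\mathbf Aw)\quad\text{on }O.\tag{5}
$$

Hence $A_O\operatorname{osc}p\le\operatorname{osc}y$ and $A_O\operatorname{osc}y\le\nu^{-1}\operatorname{osc}p$. It follows that $0\le\operatorname{osc}p\le\nu^{-1}A_O^{-2}\operatorname{osc}p$. Taking Euclidean norms gives $\operatorname{osc}p=0$, and then $\operatorname{osc}y=0$.

For the $2\times2$ decomposition, move from $z\in O$ by $m$ horizontal and then $m$ vertical steps away from the axes. This path ends outside $O$, and every edge lies on at most $m$ such paths. For a grid function $w$ supported in $O$, the Cauchy–Schwarz inequality yields

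$$
\|w\|^2\le2m^2\sum_{\text{edges }zz'}|w(z)-w(z')|^2\le \frac{2\delta^2}{a_{\min}}\langle Aw,w\rangle .
$$

Point 2. We use the quantity $\nu y^2+p^2$ from [9] in complex form. For $\zeta=\sqrt\nu\,y+\mathrm ip$, the family $\mathbf A\zeta-\mathrm i\nu^{-1/2}\zeta$ is consistent. Since $|A_{zz}-\mathrm i\nu^{-1/2}|\ge A_{zz}$, the argument for (5) gives $A_O\operatorname{osc}\zeta\le0$. Thus $\operatorname{osc}\zeta=0$. ∎

**Remark 1 (The role of the restriction).** For $\varphi=0$, ASPIN has no spurious roots on any decomposition. Let $F_\varepsilon(x)=(r_1,r_2)$, and let $(\dot y_i,\dot p_i)$ be the local corrections, extended by zero. The test from Lemma 1 gives $\|\dot y_i\|^2\le\langle r_2,\dot y_i\rangle-\langle r_1,\dot p_i\rangle$. At a root of ASPIN the corrections sum to zero, so all $\dot y_i$ vanish. Then $\dot p_i=-A_{\Omega_i}^{-1}r_2$, and testing $\sum_i\dot p_i=0$ with $r_2$ shows that $r_2=0$. Hence all corrections vanish, and $r_1=0$ as well.

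## 4 Sign reversal at the cross point

From now on we use the $2\times2$ decomposition. The idea is to apply a control only in the part of a subdomain that the gluing discards.

Let $g\ge0$ be nonzero and supported in $\{0<j<d,\ k\ge d\}$. Set

$$
v(j,k)=-\operatorname{sgn}(k)\,g(|j|,|k|),\qquad \Pi=\{v\neq0\}.
$$

Each $z\in\Pi$ lies in exactly two subdomains. We denote by $o$ the one whose cell contains $z$, and by $o'$ the other. Let $\chi$ be the family with $\chi_{o'}(z)=1$ for $z\in\Pi$ and all other entries zero. For a positive grid function $q$ that is even in $j$ and $k$, define

$$
Y=\mathbf G(\chi v),\qquad Z=\mathbf G(qY),\qquad \nu_*=\min_{z\in\Pi}\frac{Z_o(z)-Z_{o'}(z)}{v(z)}.\tag{6}
$$

The families $Y$ and $Z$ are the responses of the state and the adjoint state. If $\nu_*>0$, then the member that receives the control moves against it, relative to the other member. We shall see that such a control can sustain itself when $\nu<\nu_*$.

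In the estimates of this section we replace $A$ by $h^2A$, which divides $\nu_*$ by $h^4$. We call $A$ *layered* if it then has the form

$$
Aw(j,k)=\sum_\pm\alpha_{j\pm1/2}\big(w(j,k)-w(j\pm1,k)\big)+\beta_j\sum_\pm\big(w(j,k)-w(j,k\pm1)\big)+\gamma_jw(j,k),
$$

where $\alpha,\beta,\gamma$ are even sequences, $\alpha_i=1$ for $|i|<d$, $\beta_j=1$ for $|j|\le d$, and $\gamma_j$ is constant for $|j|<d$.

### 4.1 Reduction to two half-strips

Let $A$ be layered. A family is called *symmetric* if

$$
w_{-\sigma_1,\sigma_2}(j,k)=w_\sigma(-j,k),\qquad w_{\sigma_1,-\sigma_2}(j,k)=-w_\sigma(j,-k).
$$

The operator $\mathbf A$ commutes with both reflections. Since $\chi v$ is symmetric, so are $Y$ and $Z$. For a symmetric family, write $W=w_{++}$ and set

$$
\begin{aligned}
n_w(j,k)&=(w_{++}-w_{-+})(j,k)=W(j,k)-W(-j,k),\\
e_w(j,k)&=(w_{++}-w_{+-})(j,k)=W(j,k)+W(j,-k).
\end{aligned}
$$

We consider these differences on the northern and eastern overlaps

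$$
\mathcal N=\{|j|<d,\ k>-d\},\qquad \mathcal E=\{j>-d,\ |k|<d\}.
$$

Functions on $\mathcal E$ are even in $k$. Functions on $\mathcal N$ are odd in $j$, and inequalities for them refer to $j>0$. The maximum principle holds for these odd functions, because eliminating the column $j=-\frac12$ only increases diagonal entries.

**Lemma 4 (Boundary values).** *For a symmetric family, $n=n_w$ and $e=e_w$ satisfy*

$$
n(d,k)=e(d,k)\quad(-d<k<0),\qquad e(j,d)=-n(-j,d)\quad(-d<j<0).\tag{7}
$$

*Apart from these values and their mirror images, the boundary values of $n$ on $\mathcal N$ and of $e$ on $\mathcal E$ vanish.*

*Proof.* Outside $\Omega_{++}$ we have $W(j,k)=\widetilde w(j,k)=\operatorname{sgn}(k)W(|j|,|k|)$. This gives $n(j,-d)=0$ and $e(-d,k)=0$. It also gives

$$
n(d,k)=W(d,k)-\operatorname{sgn}(k)W(d,|k|),\qquad e(j,d)=W(j,d)-W(|j|,d).
$$

These expressions vanish for $k>0$ and $j>0$, respectively. Otherwise they reduce to (7). ∎

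The two couplings in (7) have opposite signs, and this is what produces the reversal. They use the values on the cross-sections

$$
\Sigma_n=\{(j,d):0<j<d\}\subset\mathcal N,\qquad\Sigma_e=\{(d,k):|k|<d\}\subset\mathcal E.
$$

Let $G_n$ and $G_e$ be the inverses of $A$ on $\mathcal N$ and $\mathcal E$ with zero boundary values. We also need two extension operators.

* For $b$ on $\Sigma_e$, let $H_nb$ solve $An=0$ on $\mathcal N$ with $n(\pm d,k)=\pm b(k)$ for $k<0$ and zero boundary values otherwise.
* For $b$ on $\Sigma_n$, let $H_eb$ solve $Ae=0$ on $\mathcal E$ with $e(j,\pm d)=b(-j)$ for $j<0$ and zero boundary values otherwise.

All four operators preserve nonnegativity, and $H_n,H_e$ map positive data to positive functions. By Lemma 4,

$$
n=G_ng_n+H_n(e|_{\Sigma_e}),\qquad e=G_eg_e-H_e(n|_{\Sigma_n}),\tag{8}
$$

where $g_n=n_{\mathbf Aw}$ and $g_e=e_{\mathbf Aw}$. For $w=Y$ the sources are $(g,0)$, and for $w=Z$ they are $(qn_Y,qe_Y)$. With $\theta=\pi/(2d)$, the lowest transversal modes are

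$$
s(j)=\sin(2\theta j),\qquad c(k)=\cos(\theta k).
$$

**Lemma 5 (Signs in the coupled system).** *System (8) is uniquely solvable, and the following holds for $B>0$.*

1. *If $g_e=0$ and $G_ng_n=Bs$ on $\Sigma_n$, then $\frac23Bs\le n\le Bs$ on $\Sigma_n$. In particular, $e<0$ on $\mathcal E$.*
2. *If $g_n=0$ and $\frac23Bc\le G_eg_e\le\frac43Bc$ on $\Sigma_e$, then $n\ge\frac B8H_nc$ on $\mathcal N$.*
3. *If $|g_n|\le2$ and $|g_e|\le\beta_j$, then $|n|\le2d^2s$ for $k\ge d$.*

*Proof.* We use the nonnegative barriers

$$
\psi_n=j(d-j)+(d-k)_+^2\quad(0<j\le d),\qquad\psi_e=d^2-k^2+(d-j)_+^2,
$$

where $\psi_n$ is extended oddly.

The horizontal part of $A\psi_n$ equals $2$ for $j>\frac12$ and $\frac32+2(d-k)_+^2$ for $j=\frac12$. The vertical part equals $-2$, $-1$, $0$ for $k<d$, $k=d$, $k>d$. Hence $A\psi_n\ge0$. The vertical part of $A\psi_e$ is $2\beta_j$, and the horizontal part equals $-2$, $-1$, $0$ for $j<d$, $j=d$, $j>d$. Hence $A\psi_e\ge0$. The same computations give

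$$
G_n1\le j(d-j),\qquad G_e\beta\le d^2/2.\tag{9}
$$

Both barriers are at least $d^2$ where $H_n$ and $H_e$ take their data. Using $\sin(\pi t)\ge\pi t(1-t)$ on $[0,1]$, we obtain

$$
H_n1\le\frac{j(d-j)}{d^2}\le\frac s\pi\quad(k\ge d),\qquad H_e1\le1-\frac{k^2}{d^2}\le\frac4\pi c\quad\text{on }\Sigma_e.\tag{10}
$$

Consider the nonnegative matrices $K_n=H_nH_e$ on $\Sigma_n$ and $K_e=H_eH_n$ on $\Sigma_e$. From (10) and $H_e1\le1$ we get $K_n1\le s/\pi$ and $K_e1\le4c/\pi^2$. So both have maximum norm below $\frac12$. System (8) reduces to either of the equations

$$
(I+K_n)n=G_ng_n+H_nG_eg_e\ \text{ on }\Sigma_n,\qquad(I+K_e)e=G_eg_e-H_eG_ng_n\ \text{ on }\Sigma_e,
$$

and is therefore uniquely solvable. If $K$ is one of the two matrices and $b\ge Kb$, then

$$
(I+K)^{-1}b=\sum_{i\ge0}K^{2i}(b-Kb)
$$

lies between $b-Kb$ and $b$. Point 1 now follows from $1-\frac1\pi\ge\frac23$, and Point 2 from $\frac23-\frac43\cdot\frac4{\pi^2}\ge\frac18$.

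In Point 3, the right-hand side of the equation on $\Sigma_e$ is bounded by $d^2$, because of (9). Thus $|e|\le2d^2$ on $\Sigma_e$. By (8)–(10), $|n|\le4j(d-j)\le2d^2s$ for $k\ge d$. ∎

Points 1 and 2 suggest that the eastern overlap contributes to $n_Z$ with the reversed sign. It remains to make this contribution dominant.

### 4.2 A layered coefficient with mesh-independent contrast

For an integer $M\ge122$, consider

$$
a_0=0,\qquad(a_1,a_2)=\begin{cases}(1,1)&\text{for }|x_1|<61\delta,\\(M,1/M)&\text{for }|x_1|\ge61\delta.\end{cases}\tag{11}
$$

The resulting $A$ is layered. We assume $N\ge5Mm$. The symbols $\gtrsim$ and $\lesssim$ hide positive constants that do not depend on $m$, $M$ or $N$.

**Lemma 6 (Dominance of the lowest mode).** *Let $r=30m$. Let $w$ be discrete harmonic inside the rectangle $\{0\le x\le2r,\ |k|\le d\}$ and zero for $|k|=d$. Suppose that $w\ge0$ for $k>0$, and that $w$ is even or odd in $k$. Put $\phi=c$ or $\phi=s$ accordingly, and let $\widehat w(x)=d^{-1}\sum_{|k|<d}w(x,k)\phi(k)$. Then*

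$$
\tfrac23\widehat w(r)\phi(k)\le w(r,k)\le\tfrac43\widehat w(r)\phi(k)\qquad(k>0).
$$

*Proof.* For $1\le\ell\le2m$, let $\phi_\ell=\cos(\ell\theta k)$ if $\ell$ is odd, and $\phi_\ell=\sin(\ell\theta k)$ if $\ell$ is even. These vectors are orthogonal, with squared norm $d$. We have $\phi=\phi_{\ell_0}$ with $\ell_0\in\{1,2\}$, and $w=\sum_\ell w_\ell(x)\phi_\ell$, where $\ell\equiv\ell_0\pmod 2$. For these indices $|\phi_\ell|\le\ell|\phi|$, so the sign condition gives $|w_\ell|\le\ell\widehat w$.

Separation of variables yields

$$
w_\ell(r)=\frac{w_\ell(0)+w_\ell(2r)}{2\cosh(\lambda_\ell r)},\qquad\sinh\frac{\lambda_\ell}2=\sin\frac{\ell\theta}2 .
$$

The function $\operatorname{arsinh}\circ\sin$ is concave on $[0,\pi/2]$, so $0.56\,\ell\theta\le\lambda_\ell\le\ell\theta$. For $\ell\ge\ell_0+2$ we have $\ell_0\le\ell/2$. Since $\theta r\geq30$, it follows that $(\lambda_\ell-\lambda_{\ell_0})r\ge1.8\,\ell$. Therefore,

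$$
|w(r,\cdot)-\widehat w(r)\phi|\le\widehat w(r)|\phi|\sum_{\ell\ge3}2\ell^2\exp(-1.8\,\ell)\le\tfrac13\widehat w(r)|\phi|.\qquad∎
$$

Define one-dimensional operators by $A(s(j)b(k))=s(j)\,\mathcal B_nb(k)$ on $\mathcal N$ and $A(b(j)c(k))=c(k)\,\mathcal B_eb(j)$ on $\mathcal E$. Let $\Gamma_n$ and $\Gamma_e$ be their inverses on $(-d,L)$ with zero boundary values. Both are symmetric and nonnegative.

**Lemma 7 (One-dimensional Green functions).** *Let $-d<x'\le\min\{x,d\}$. Then*

$$
\Gamma_n(x,x')\gtrsim x'+d\quad\text{if }x<31m,\qquad\Gamma_e(x,x')\gtrsim x'+d\quad\text{if }x<(61+M)m.
$$

*Proof.* Shortening the interval decreases the Green function. So we may replace $L$ by $X=32m+\frac12$ for $\mathcal B_n$, and by $X=(61+2M)m+\frac12$ for $\mathcal B_e$. The edge coefficients of these operators are $1$ and $\alpha_i$. Their zero-order coefficients $\kappa_x$ are $4\sin^2\theta$ and $4\beta_x\sin^2(\theta/2)$.

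Let $\xi(x)$ be the sum of the reciprocal edge coefficients between $-d$ and $x$. Put $R=\xi(X)$ and $\tau=\sum_{-d<x<X}\kappa_x$. In both cases,

$$
R\le65m,\qquad\tau\lesssim1/m,\qquad R-\xi(x)\ge m,\qquad\xi(x')=x'+d .
$$

Let $b_0$ and $b_1$ be the homogeneous solutions that vanish with unit inward flux at $-d$ and $X$, respectively. The Green function is $b_0(x')b_1(x)/b_0(X)$. From

$$
b_0(x)=\xi(x)+\sum_{-d<t<x}\big(\xi(x)-\xi(t)\big)\kappa_tb_0(t)
$$

and Gronwall's inequality, we get $\xi\le b_0\le R\exp(R\tau)$. Similarly, $b_1\ge R-\xi$. Since $R\tau\lesssim1$, the claim follows. ∎

**Lemma 8 (Uniform sign reversal).** *There is an absolute constant $M$ with the following property. Let $m\ge1$ and $N\ge5Mm$, and let $A$ be given by (11). Take $q=1$, and let $g=m^{-2}s(j)$ for $0<j<d$, $30m<k<31m$, and $g=0$ otherwise. Then $\nu_*\ge\delta^4$ in the original scaling of $A$.*

*Proof.* By symmetry, $\nu_*$ is the minimum of $-n_Z/g$ over the support of $g$.

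*Step 1: the state response.* On $\Sigma_n$ we have $G_ng=Bs$, where Lemma 7 gives

$$
B=m^{-2}\sum_{30m<k<31m}\Gamma_n(k,d)\gtrsim1 .
$$

Moreover, $0\le G_ng\le1$ by (9). Put $w=-e_Y$. Point 1 of Lemma 5 and (8) give

$$
0\le w\le1,\qquad|n_Y|\le2,\qquad w(-j,d)\gtrsim s(j)\quad(0<j<d).
$$

*Step 2: the state in the eastern overlap.* Summation by parts in $k$ shows that $\mathcal B_e\widehat w(j)=2d^{-1}\sin(\theta)\,w(j,d)$. By Lemma 7,

$$
\widehat w(j)\gtrsim d^{-2}\sum_{0<i<d}(d-i)s(i)\gtrsim1\qquad\text{for }0<j<(61+M)m.\tag{12}
$$

Apply Lemma 6 to the columns $\frac12\le j\le60m+\frac12$. On the column $j=30m+\frac12$, it gives

$$
\tfrac23\widehat w(j)c(k)\le w(j,k)\le\tfrac43\widehat w(j)c(k).\tag{13}
$$

For $j>0$, both $w$ and $\widehat wc$ solve the homogeneous equation with zero boundary values. So the maximum principle extends (13) to all $j>30m$.

*Step 3: transfer back to the north.* Let $w'=H_nc$, and let $\widehat w'(k)$ be its coefficient with respect to $s$. Then $\mathcal B_n\widehat w'(k)=2d^{-1}\sin(2\theta)\,w'(d,k)$. By Lemma 7,

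$$
\widehat w'(k)\gtrsim d^{-2}\sum_{-d<i<0}(i+d)c(i)\gtrsim1\qquad\text{for }0<k<31m.
$$

For each $30m<k<31m$, apply Lemma 6 to the rows from $k-30m$ to $k+30m$. This yields $H_nc\gtrsim s$ on the support of $g$.

*Step 4: the adjoint response.* Split the sources for $Z$ in (8) as

$$
(n_Y,e_Y)=-(0,\,w1_{j>30m})+(n_Y,\,-w1_{j<30m}).
$$

By (13), the function $G_e(w1_{j>30m})$ lies between $\frac23B'c$ and $\frac43B'c$ on $\Sigma_e$, where

$$
B'=\sum_{j>30m}\Gamma_e(j,d)\,\widehat w(j)\gtrsim Mm^2
$$

by (12) and Lemma 7. Apply Point 2 of Lemma 5 and Step 3 to the first part of the splitting, and Point 3 to the second. Since $2d^2\le5m^2$, there is an absolute constant $C$ such that

$$
-n_Z\ge(M/C-5)\,m^2s=(M/C-5)\,m^4g\qquad\text{on the support of }g.
$$

We choose $M\ge6C$ and restore the factor $h^4$. ∎

## 5 Spurious roots

### 5.1 A strictly convex problem

**Theorem 2 (RASPEN converges to a non-solution).** *Let $M$ be the constant from Lemma 8, let $m\ge1$, and let $N\ge5Mm$ be even. Consider the $2\times2$ decomposition, the coefficient (11) and $\varphi=0$. For all $\mu>0$ and $0<\nu<\delta^4$, there are $f$ and $y_d$ with the following properties.*

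1. *The function $\mathcal F_0$ has a spurious root $x^*=(0,p^*)$ with $|p^*|<\mu$. Its control is identically zero, whereas the optimal control is not.*
2. *The iteration $x^{k+1}=\mathcal T_0(x^k)$ with $x^0=0$ reaches $x^*$ in one step.*
3. *Let $\nu$ lie outside a finite set that depends only on $N$ and $m$. Then, for all sufficiently small $\varepsilon\ge0$, RASPEN started at $x^0=0$ converges at least quadratically to a regular spurious root $x^*_\varepsilon$, and $x_\varepsilon^*\to x^*$ as $\varepsilon\to0$. Convergence to a spurious root persists under small perturbations of $f$, $y_d$ and $x^0$.*

*Proof.* Take $v$, $Y$ and $Z$ from Lemma 8, so that

$$
(Z_o-Z_{o'})/v>\nu\quad\text{on }\Pi.\tag{14}
$$

The node $z_0=(d+1,d+1)$ lies only in $\Omega_{++}$. By Lemma 2, $\widetilde Z(z_0)$ depends with a positive coefficient on each value $v(z)$ with $z\in\Pi$ and $o'=(+,+)$. After a small change of one such value, we may assume that $\widetilde Z(z_0)\ne0$ and that (14) still holds. Symmetry is not needed from here on.

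Point 1. For $t>0$, define the grid functions

$$
y^0=-t\widetilde Y,\qquad
p^0=\begin{cases}-\mu\operatorname{sgn}v-t(\nu v+Z_{o'})&\text{on }\Pi,\\ -\mu\operatorname{sgn}\widetilde Z-\frac t2\widetilde Z&\text{at }z_0,\\ -t\widetilde Z&\text{elsewhere}.\end{cases}
$$

Set $f=Ay^0$ and $y_d=y^0-Ap^0$. The families $y=y^0+tY$ and $p=p^0+tZ$ satisfy

$$
\mathbf Ay=f+t\chi v,\qquad\mathbf Ap=y-y_d.
$$

On $\Pi$ we have

$$
p_{o'}=-\mu\operatorname{sgn}v-t\nu v,\qquad p_o=-\mu\operatorname{sgn}v+tv\Big(\frac{Z_o-Z_{o'}}v-\nu\Big).\tag{15}
$$

Fix a sufficiently small $t$. By (14), $|p_o|<\mu<|p_{o'}|$ on $\Pi$. At $z_0$ we have $|p|=\mu-\frac t2|\widetilde Z|<\mu$. All remaining entries of $p$ are of order $t$, and hence smaller than $\mu$ in modulus. Therefore $-\nu^{-1}S_0(p)=t\chi v$, and $(y,p)$ is an inconsistent solution of (4). By Lemma 3, its gluing $x^*=(0,p^*)$ is a spurious root, and $|p^*|<\mu$.

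Suppose that the optimal control were zero. Then the optimal state and adjoint state would be $y^0$ and $p^0$, and (2) would give $S_0(p^0)=0$. This contradicts $|p^0(z_0)|>\mu$.

Point 2. The subdomain solutions depend on $x$ only through its values on the lines $|j|=d$ and $|k|=d$, cf. [16]. These lines avoid $\Pi$ and $z_0$, so $x^*$ vanishes on them. Hence $\mathcal T_0(0)=\mathcal T_0(x^*)=x^*$.

Point 3. The Jacobian of (4) at $(y,p)$ is invertible if and only if

$$
\det(I+\nu^{-1}\mathbf G^2\chi)\neq0,
$$

where $\chi$ acts by multiplication. This determinant is a polynomial in $\nu^{-1}$ with constant term $1$. Outside its finitely many zeros, Point 2 of Lemma 3 applies.

By the observation in Point 2, the subdomain solutions for $x=0$ are those for $x=x^*$, and so they avoid the values $\pm\mu$. The same observation gives $\mathcal T_0'(0)=\mathcal T_0'(x^*)$ and $\mathcal T_0'(0)x^*=0$. Thus $\mathcal F_0'(0)$ is invertible, and

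$$
\mathcal F_0'(0)x^*=-x^*=-\mathcal F_0(0).
$$

For $\varepsilon=0$, the first Newton iterate is therefore $x^*$. This iterate depends continuously on $(\varepsilon,f,y_d,x^0)$. Under small perturbations it remains in the neighborhood provided by Lemma 3. ∎

Combining Theorems 1 and 2 gives a two-sided bound.

**Corollary 1 (Order of the threshold).** *In the setting of Theorem 2, let $\nu_{\rm crit}$ be the supremum of all $\nu$ for which a spurious root exists for some $\mu$, $\varepsilon$, $f$ and $y_d$. Then*

$$
\delta^4\le\nu_{\rm crit}\le4M^2\delta^4 .
$$

In particular, refining the mesh at a fixed small overlap does not restore the equivalence. The constant $M$ produced by the proof is very large, and we have not tried to optimize it.

### 5.2 The Laplacian with a nonlinearity

For a semi-linear equation, the weight $q=1-\varphi''(y)p$ in the linearized adjoint equation can replace the layered coefficient.

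**Theorem 3 (Spurious roots for the Laplacian).** *Let $A$ be the five-point Laplacian, and consider the $2\times2$ decomposition with any $m\geq1$ and any even $N\ge2m+2$. Assume that $\varphi''(\eta_0)=0\ne\varphi''(\eta_1)$ for some $\eta_0,\eta_1\in\mathbb R$.*

*For all but finitely many $\nu>0$, there is a $\mu_0$ with the following property. For every $\mu>\mu_0$, there are $f$, $y_d$ and a convexity region $\mathcal U$ such that, for all sufficiently small $\varepsilon\ge0$, the function $\mathcal F_\varepsilon$ has a regular spurious root in $\mathcal U$. RASPEN converges to it locally and at least quadratically.*

*Proof.* Let $y^0=\eta_1$ on the columns $|j|=d$, and $y^0=\eta_0$ elsewhere. The matrix $A+\varphi'(y^0)$ is layered. We apply Section 4.1 to it, so that now $\mathbf G=(\mathbf A+\varphi'(y^0))^{-1}$.

Take $g=s$ on $\Sigma_n$ and $g=0$ elsewhere. Then $G_ng$ is a positive multiple of $s$ on $\Sigma_n$, and Point 1 of Lemma 5 gives $e_Y<0$. For $\Lambda>0$, define

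$$
q=1+\Lambda q_1,\qquad q_1(j,k)=\begin{cases}c(k)/|e_Y(d,k)|&\text{for }|j|=d,\ |k|<d,\\0&\text{otherwise}.\end{cases}
$$

We have $Z=\mathbf GY+\Lambda\mathbf G(q_1Y)$. The sources for $\mathbf G(q_1Y)$ in (8) are $(0,-c1_{j=d})$, and $G_e(c1_{j=d})$ is a positive multiple of $c$ on $\Sigma_e$. By Point 2 of Lemma 5, the northern difference of $\mathbf G(q_1Y)$ is strictly negative. Hence $\nu_*\to\infty$ as $\Lambda\to\infty$.

Exclude the finitely many $\nu$ with $\det(I+\nu^{-1}\mathbf G^2\chi)=0$. Then $\det(I+\nu^{-1}\mathbf Gq\mathbf G\chi)$ is a nonzero polynomial in $\Lambda$. Fix a $\Lambda$ for which this determinant is nonzero and $\nu_*>\nu$. Put $\mu_0=\Lambda\max q_1/|\varphi''(\eta_1)|$. For $\mu>\mu_0$, set

$$
p^0=\begin{cases}-\mu\operatorname{sgn}v&\text{on }\Pi,\\-\Lambda q_1/\varphi''(\eta_1)&\text{elsewhere},\end{cases}\qquad
p^1=\begin{cases}-\nu v-Z_{o'}&\text{on }\Pi,\\0&\text{elsewhere}.\end{cases}
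$$

Since $\varphi''(y^0)=0$ on $\Pi$, we have $1-\varphi''(y^0)p^0=q\ge1$ at every node. Thus $(y^0,p^0)$ lies in a convexity region $\mathcal U$. Moreover, $|p^0|<\mu$ outside $\Pi$.

For $t>0$, choose the data

$$
f=Ay^0+\varphi(y^0),\qquad y_d=y^0-\big(A+\varphi'(y^0)\big)(p^0+tp^1).
$$

We seek a solution of (4) with $\varepsilon=0$ in the form $y=y^0+tY'$, $p=p^0+t(p^1+Z')$. For $Z'=Z$, the values of $p$ on $\Pi$ are given by (15). Since $\nu_*>\nu$, there is a neighborhood of $Z$ in which, for all small $t>0$, no entry of $p$ equals $\pm\mu$ and

$$
S_0(p)=t\chi(p^1+Z').
$$

Insert this expression into (4) and divide by $t$. Because $\varphi\in C^2$, the resulting equations and their derivatives with respect to $(Y',Z')$ extend continuously to $t=0$. There they read

$$
(\mathbf A+\varphi'(y^0))Y'=-\nu^{-1}\chi(p^1+Z'),\qquad(\mathbf A+\varphi'(y^0))Z'=qY'.
$$

This linear system is solved by $(Y,Z)$, and it is nonsingular by the choice of $\Lambda$. For small $t>0$, the implicit function theorem gives a solution of (4) in $\mathcal U$ with an invertible Jacobian. It satisfies $|p_o|<\mu<|p_{o'}|$ on $\Pi$, so it is not consistent. We fix such a $t$ and apply Lemma 3. ∎

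**Remark 2 (Relation to the experiments in [3]).** Theorem 3 covers the operator $-\Delta$, the nonlinearity $\varphi(y)=0.1(y^3+\exp(0.1y))$ and the values $N=450$, $m=2$ used there. It needs other data and a large $\mu$, so it does not suggest that the reported computations are wrong. For the linear version $\varphi=0$ of those experiments, Theorem 1 excludes spurious roots on $2\times2$ subdomains whenever $\nu>1.6\cdot10^{-9}$.

## 6 Conclusion

For discretized optimality systems with $L^1$-cost, one-level RAS preconditioning does not always preserve the solution set. Strict convexity, unique solvability of all subproblems and quadratic convergence of the outer iteration do not, even together, certify the computed result. For $\varphi=0$, a failure requires a cross point, the $L^1$-term and a small $\nu$. On $2\times2$ subdomains, the sufficient condition $\nu>4\delta^4/a_{\min}^2$ is optimal in its dependence on $\delta$. A stopping test for RASPEN should therefore include the unpreconditioned residual $F_\varepsilon$.

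We have not determined whether spurious roots occur on this decomposition when $A=-\Delta$ and $\varphi=0$ hold simultaneously. Examples with more subdomains or with a coarse correction are also left open.

## References

[1] G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.* 44 (2009), 159–181.

[2] E. Casas, R. Herzog, G. Wachsmuth, Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. *SIAM J. Optim.* 22 (2012), 795–820.

[3] G. Ciaramella, M. Kartmann, G. Müller, Solving semi-linear elliptic optimal control problems with $L^1$-cost via regularization and RAS-preconditioned Newton methods. arXiv:2411.00546.

[4] V. Dolean, M. J. Gander, W. Kheriji, F. Kwok, R. Masson, Nonlinear preconditioning: how to use a nonlinear Schwarz method to precondition Newton's method. *SIAM J. Sci. Comput.* 38 (2016), A3357–A3380.

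[5] X.-C. Cai, M. Sarkis, A restricted additive Schwarz preconditioner for general sparse linear systems. *SIAM J. Sci. Comput.* 21 (1999), 792–797.

[6] A. Frommer, D. B. Szyld, An algebraic convergence theory for restricted additive Schwarz methods using weighted max norms. *SIAM J. Numer. Anal.* 39 (2001), 463–479.

[7] X.-C. Cai, D. E. Keyes, Nonlinearly preconditioned inexact Newton algorithms. *SIAM J. Sci. Comput.* 24 (2002), 183–200.

[8] M. Dryja, W. Hackbusch, On the nonlinear domain decomposition method. *BIT* 37 (1997), 296–311.

[9] W. Gong, F. Kwok, Z. Tan, Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems. arXiv:2201.00974.

[10] G. Ciaramella, F. Kwok, G. Müller, Nonlinear optimized Schwarz preconditioner for elliptic optimal control problems. arXiv:2104.00274.

[11] M. J. Gander, K. Santugini-Repiquet, Cross-points in domain decomposition methods with a finite element discretization. arXiv:1404.4698.

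[12] M. J. Gander, H. Zhang, Schwarz methods by domain truncation. arXiv:2207.09791.

[13] O. A. Krzysik, B. S. Southworth, H. Al Daas, Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids. arXiv:2606.18404.

[14] D. Gale, H. Nikaidô, The Jacobian matrix and global univalence of mappings. *Math. Ann.* 159 (1965), 81–93.

[15] R. W. Cottle, J.-S. Pang, R. E. Stone, *The Linear Complementarity Problem*. Academic Press, 1992.

[16] F. Chaouqui, M. J. Gander, P. M. Kumbhar, T. Vanzan, Linear and nonlinear substructured restricted additive Schwarz iterations and preconditioning. arXiv:2103.16999.
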